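# Bias in retained and discarded principal component scores: the exact range and a one-half law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung (2022) showed that the leading sample and prediction principal component scores are the true scores, rotated by a common matrix and scaled by reciprocal factors. For the remaining scores he gave order bounds. His theorem takes the sample size $n$ fixed and the leading variances proportional to the dimension $d$. We extend it to arbitrary $n$, $d$ and noise spectrum, with tied leading variances allowed and only four moments. The decomposition holds if and only if one explicit ratio tends to zero, and that ratio is its exact rate. In the same range, the discarded scores have a systematic bias of their own. They are asymptotically uncorrelated with the leading true scores in the training sample. For a new observation they jointly explain one half of the variance of those scores when $d\ge n\to\infty$, whatever the spectrum and the distribution. For fixed $n$ we find their joint limit law.

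## 1 Introduction

Principal component analysis is often fitted to one sample and then applied to another. The training observations give the *sample scores*, and new observations give the *prediction scores*. In high dimensions the two behave differently, which matters whenever a rule learned from the first is applied to the second.

Jung (2022, Theorem 1) described the difference in a model with $m$ variances proportional to $d$, bounded remaining variances and fixed $n$. Let $W$ and $W_*$ contain the first $m$ true scores of the training sample and of a new observation. He showed that their empirical versions are $SR^TW$ and $S^{-1}R^TW_*$, with relative errors $O_p(d^{-1/4})$ and $O_p(d^{-1/2})$. Here $R$ is orthogonal and $S$ is diagonal. For the discarded components, those beyond the $m$th, he showed that the sample scores are $O_p(d^{1/2})$ and the prediction scores are $O_p(1)$.

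In this paper we strengthen both halves of that theorem. For the retained components, the same $R$ and $S$ work exactly when
$$\sum_{i>m}\lambda_i^2=o(n\lambda_m^2),$$
where the $\lambda_i$ are the population variances and $\lambda_m$ is separated from $\lambda_{m+1}$. With Jung's noise variances, this replaces $\lambda_m\asymp d$ by $\lambda_m\gg(d/n)^{1/2}$.

Our main finding concerns the discarded components. As an example, take $m=1$ and $d\ge n$, with $n$ large. In the training sample, the first score is exactly orthogonal to all the others. For a new observation, its regression on the others has a coefficient of determination close to $1/2$. This is so for white noise with $d\gg n$, where the first direction may be badly estimated. It is also so for $\lambda_i=2^{-i}$, where that direction is estimated at the parametric rate.

Section 2 states these results, and Section 3 treats the bias-adjusted scores. The proofs are in the supplementary material.

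There is much related work on the retained components. The rotation of the sample scores appears in Hellton and Thoresen (2017) and Jung, Lee and Ahn (2018). Bernstein et al. (2026) show that the rotation error cannot be estimated at fixed $n$. Lee, Zou and Wright (2010) and Dey and Lee (2019) find the shrinkage of prediction scores when $d\asymp n$, including for bounded spikes, which our condition excludes in that regime. The role of $\sum_{i>m}\lambda_i^2$ in the consistency of noise-reduced eigenvalues and sample scores is due to Yata and Aoshima (2013); see also Nakayama (2026). Jiang, Uematsu and Yamagata (2023) and Fan, Yan and Zheng (2024) study in-sample estimates of weak factors. Dinh, Le and Ho (2026) handle nearly tied eigenvalues by removing the scalar part of a Schur complement, a device we also use. Their reduction assumes eight moments and $\sum_i\lambda_i=o(n\lambda_m)$, in which case the scaling bias vanishes.

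Overlaps between bulk sample eigenvectors and a population spike are studied by Monasson and Villamaina (2015) and Bloemendal et al. (2016). Liao et al. (2026) give rates for the extra components of an overfitted factor model. For white noise and $d\asymp n$, the value $1/2$ can be computed from known overlap formulas by letting the spike grow. To our knowledge, its validity for every noise spectrum and every ratio $d/n\ge1$ is new.

## 2 Asymptotic behavior of retained and discarded scores

### 2.1 Model and assumptions

The training sample $X=[X_1,\dots,X_n]$ and the new observation $X_*$ satisfy
$$X_j=\sum_{i=1}^d\lambda_i^{1/2}u_iz_{ij}\qquad(j=1,\dots,n,*),$$
with orthonormal $u_i$ and $\lambda_1\ge\dots\ge\lambda_d>0$. The number $m\ge1$ is fixed. Limits are taken along any sequence of models in which $n>m$, $d>m$, the $\lambda_i$ and the $u_i$ may vary. We assume the following.

- **(C1)** The $z_{ij}$ are independent and their laws depend only on $i$. They have mean 0, variance 1 and fourth moment at most $\kappa$.
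- **(C2)** $\limsup\lambda_{m+1}/\lambda_m<1$.
- **(C3)** Either $n\to\infty$, or $n$ is fixed and the laws of $z_{1j},\dots,z_{mj}$ have no atoms.

The first $m$ variances may be equal, or of different orders. Atoms are excluded at fixed $n$ so that $R$ and $S$ below are well defined. Put
$$t_1=\sum_{i>m}\lambda_i,\qquad t_2=\sum_{i>m}\lambda_i^2,\qquad \delta_k=\frac{(t_2/n)^{1/2}}{\lambda_k}\quad(k\le m).$$

### 2.2 Sample and prediction scores

Let $p=d-m$, $\Lambda_1=\operatorname{diag}(\lambda_i)_{i\le m}$, $L=\operatorname{diag}(\lambda_i)_{i>m}$ and $U_2=[u_{m+1},\dots,u_d]$. Split the $d\times n$ matrix $(z_{ij})$ into its first $m$ rows $Z_1$ and its last $p$ rows $Z_2$. Split $(z_{i*})$ likewise into $z_*$ and $y$, and put $A=Z_1Z_1^T$.

The leading true scores are $W=\Lambda_1^{1/2}Z_1$ and $W_*=\Lambda_1^{1/2}z_*$. Write the singular value decomposition of $W$ as
$$W=RM^{1/2}V^T,\qquad M=\operatorname{diag}(\mu_1\ge\dots\ge\mu_m),\qquad V=[v_1,\dots,v_m],$$
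with $R$ chosen as a function of $WW^T$. Put $\rho_k=(1+t_1/\mu_k)^{1/2}$ and $S=\operatorname{diag}(\rho_k)$. These are Jung's $R$ and $S$, except that we use $t_1/d$ in place of its limit.

Let $\ell_1\ge\dots\ge\ell_n$ and $\hat v_k$ be the eigenvalues and unit eigenvectors of $X^TX$. The sample directions, sample scores and prediction scores are
$$\hat u_k=\ell_k^{-1/2}X\hat v_k,\qquad \hat w_k=X^T\hat u_k=\ell_k^{1/2}\hat v_k,\qquad \hat w_{k*}=\hat u_k^TX_*,$$
with $\hat u_k=0$ if $\ell_k=0$. The retained and discarded prediction scores are $\widehat W_{1*}=(\hat w_{k*})_{k\le m}$ and $\widehat W_{2*}=(\hat w_{k*})_{k>m}$.

Conditionally on $X$, let $\mathcal C$ be the covariance matrix of the best linear predictor of $z_*$ from $\widehat W_{2*}$. Its $k$th diagonal entry is the fraction of the variance of the $k$th true score that the discarded scores explain. Its eigenvalues are the squared canonical correlations between $W_*$ and $\widehat W_{2*}$.

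### 2.3 Main results

**Theorem 1.** *Assume (C1)–(C3), and let $k\le m$.*

*(i) If $\delta_m\to0$, then for a suitable sign of $\hat u_k$,*
$$\hat w_{kj}=\rho_k\{(R^TW)_{kj}+O_p(\lambda_k^{1/2}\delta_k)\},\tag{1}$$
$$\hat w_{k*}=\rho_k^{-1}\{(R^TW_*)_k+O_p(\lambda_k^{1/2}\delta_k)\}.\tag{2}$$
*The error bound in (1) holds for each $j$, and also for the root mean square over $j$.*

*(ii) Let $n\ge m+3$, with no condition on $\delta_m$. There is $c=c(m,\kappa)>0$ such that the angle $\vartheta_k$ between $\hat w_k$ and the $k$th row of $R^TW$ satisfies*
$$\liminf\Pr\{\sin\vartheta_k\ge c\min(\delta_k,1)\}\ge c.$$

The $k$th true score has size $\lambda_k^{1/2}$, so $\delta_k$ is a relative error. For $n\ge m+3$, the decomposition therefore holds for all $k\le m$ with vanishing relative error if and only if $\delta_m\to0$. No other scaling factors can improve the rate in (1). In Jung's model $\delta_k\asymp d^{-1/2}$.

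The next result describes the discarded scores over the whole of this range.

**Theorem 2.** *Assume (C1)–(C3) and $\delta_m\to0$. Put $q=\min(n,d)$.*

*(i) There is a $p\times m$ matrix $\Theta$, independent of $X_*$, with $\|\Theta\|=O_p(1)$, such that with probability tending to one*
$$\hat w_{k*}=\hat u_k^TU_2L^{1/2}(y-\Theta z_*)\qquad\text{for all }k>m.\tag{3}$$
*Moreover,*
$$\|\operatorname{Cov}(\widehat W_{2*}\mid X)\|=O_p(\lambda_{m+1}),\qquad\max_{k>m}\big|\|\hat w_k\|^2-t_1\big|=O_p\{(nt_2)^{1/2}+n\lambda_{m+1}\}.\tag{4}$$

*(ii) If $n\to\infty$, then*
$$\mathcal C=\frac{q}{n+q}\,I_m+o_p(1).\tag{5}$$
*In particular, $\mathcal C\to\frac12I_m$ in probability whenever $d\ge n$.*

*(iii) Suppose that $z_{ij}$ is normal for $i>m$, with $n$ fixed or growing. Then the eigenvalues of $\mathcal C$ are within $O_p(\delta_m)$ of those of $(A+B)^{-1}B$, where $B\sim\mathrm{Wishart}_m(q-m,I)$ is independent of $A$.*

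*(iv) Given $X$, the canonical correlations of $\widehat W_{2*}$ with $\widehat W_{1*}$ differ by $O_p(\delta_m)$ from those with $W_*$. In the training sample, the uncentered canonical correlations between $(\hat w_k)_{k>m}$ and the rows of $W$ are $O_p(\delta_m)$.*

In Jung's model, (4) gives his two order bounds. The term $\Theta z_*$ in (3) is a systematic bias, since the same linear function of the leading scores enters the discarded scores of every new observation. By (5), when $d\ge n\to\infty$, this term is asymptotically as large as the noise in the $m$ directions that it affects.

*Remark 1.* For normal data and $m=1$, part (iii) says that the explained fraction is within $O_p(\delta_1)$ of a $\mathrm{Beta}\{(q-1)/2,\,n/2\}$ variable. This law involves no population variance.

For fixed $n$, the individual discarded scores have a joint limit law.

**Theorem 3.** *Assume (C1)–(C3) with $n$ fixed, $\delta_m\to0$ and $\lambda_{m+1}^2/t_2\to0$. Suppose that $t_2^{-1/2}\sum_{i>m}\lambda_i(z_{i1}^2-1)$ has a limit law $\nu$.*

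*Let $G$ be a symmetric $n\times n$ matrix with independent entries, standard normal above the diagonal and of law $\nu$ on it. Let $\xi$ be standard normal in $\mathbb R^n$, with $G$, $\xi$ and $(z_{ij})$ independent. Let $h_{m+1},\dots,h_n$ be the unit eigenvectors of the compression of $G$ to $\ker Z_1$, in decreasing order of eigenvalue. Give the $\hat u_k$ and $h_k$ independent fair signs. Then*
$$t_1^{-1/2}\hat w_k\Rightarrow h_k,\qquad (t_1/t_2)^{1/2}\hat w_{k*}\Rightarrow h_k^T(\xi-GZ_1^TA^{-1}z_*),$$
*jointly over $k>m$ and jointly with any fixed finite set of the $z_{ij}$.*

By tightness, $\nu$ always exists along subsequences. The two conditions on the variances hold in Jung's model.

*Remark 2.* Jung (2022, Remark 5) asks for the limit of the uncentered correlation between the $k$th sample and true scores for $k>m$, and conjectures that its mean tends to zero. The mean depends on a sign convention, and it is zero under ours by symmetry. Theorem 3 gives the whole law. If $z_{kj}$ has no atom at zero, the correlation converges in distribution to $h_k^Tz_k/\|z_k\|$, where $z_k=(z_{kj})_{j\le n}$ is independent of $h_k$. For symmetric $z_{kj}$ this limit has second moment $1/n$, so the correlation itself does not tend to zero.

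The proofs rest on three lemmas. In the first two, $Z$ has $n$ columns and independent entries with mean 0, variance 1 and fourth moment at most $\kappa$.

**Lemma 1.** *There is $C=C(\kappa)$ such that, for every nonnegative diagonal matrix $T$,*
$$\mathbb E\|TZ\|\le C(\|T\|_F+\sqrt n\|T\|),\qquad \mathbb E\|Z^TTZ-(\operatorname{tr}T)I\|\le C\sqrt n\,(\|T\|_F+\sqrt n\|T\|).$$

**Lemma 2.** *If $n\to\infty$ and $Z$ has at least $(1+\epsilon)n$ rows, with $\epsilon>0$ fixed, then $\sqrt n/s_{\min}(Z)=O_p(1)$.*

With $4+\epsilon$ moments, Lemma 1 follows by decoupling from Vershynin (2011). Lemma 2 is proved by the method of Litvak et al. (2005). The third lemma is what allows an arbitrary noise spectrum in Theorem 2. Put $K=LZ_2$ and $N=Z_2^TLZ_2$.

**Lemma 3.** *Under (C1), there are a number $\beta\in[0,t_1]$ and a $p\times n$ matrix $\Upsilon$, both functions of $Z_2$, such that*
$$K^T\Upsilon=N-\beta I,\qquad\|\Upsilon\|=O_p(\sqrt n).\tag{6}$$

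## 3 Bias-adjusted scores

Jung (2022) estimates $\rho_k$ by
$$\tilde\rho_k=\Big(\frac{\ell_k}{\ell_k-\tilde t}\Big)^{1/2},\qquad\tilde t=\frac1{n-m}\sum_{l>m}\ell_l,$$
and proves consistency in his model. The estimator needs no change in the larger range.

**Corollary 1.** *Under the assumptions of Theorem 1(i), $\tilde\rho_k/\rho_k=1+O_p(\delta_k)$. Hence*
$$\tilde\rho_k^{-1}\hat w_{kj}=(R^TW)_{kj}+O_p(\lambda_k^{1/2}\delta_k),\qquad\tilde\rho_k\hat w_{k*}=(R^TW_*)_k+O_p(\lambda_k^{1/2}\delta_k).$$

This includes diverging adjustment factors. With Jung's noise variances and $(d/n)^{1/2}\ll\lambda_k\ll d/n$, we have $\rho_k\to\infty$. The unadjusted prediction scores are then negligible relative to the true ones, and the adjustment still recovers the rotated true scores.

The bias in the discarded scores cannot be removed in this way, because $\mathcal C$ is unchanged by any invertible linear transformation of $\widehat W_{2*}$.

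## 4 Discussion

Under (C1)–(C3), the rotation and scaling description of the leading scores is governed by the single ratio $\delta_m$. When it tends to zero, the orthogonality of retained and discarded scores in the training sample fails for new data by an amount that, for large $n$, depends only on $n$ and $d$. Theorem 2(iv) expresses this through observable scores, so it can be checked on a large test sample.

We have kept $m$ fixed and the normalized scores independent. We give no rate in (5) for non-normal noise, and we do not describe the discarded scores when $\delta_m$ stays away from zero.

## Supplementary Materials

Statements are made on events of probability tending to one. To prove an $O_p$ or $o_p$ bound, it suffices to prove it along a further subsequence of any subsequence. We often use that, for independent vectors $z,z'$ with entries as in Lemma 1 and any fixed matrix $B$,
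$$\operatorname{Var}(z^TBz)\le C\|B\|_F^2,\qquad\mathbb E(z^TBz')^2=\|B\|_F^2.\tag{S1}$$

### S1 Proofs of Lemmas 1–3

We quote three inequalities, each with an absolute constant $C$.

**(a)** (Latała, 2005.) If $Y$ has independent centered entries, then
$$\mathbb E\|Y\|\le C\Big\{\max_i\Big(\sum_j\mathbb EY_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EY_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EY_{ij}^4\Big)^{1/4}\Big\}.$$

**(b)** (Bandeira, Boedihardjo and van Handel, 2023.) If $Y$ is a centered Gaussian matrix with at most $n$ rows and columns, then $\mathbb E\|Y\|\le C\{\sigma+v\log^{3/2}(2n)\}$. Here $\sigma^2=\max(\|\mathbb EYY^T\|,\|\mathbb EY^TY\|)$, and $v^2$ is the norm of the covariance matrix of the entries.

**(c)** (Tropp, 2015, Theorem 5.1.1.) If $Y$ is a sum of independent positive semidefinite matrices of order at most $n$ and norm at most $b$, then $\mathbb E\|Y\|\le C\{\|\mathbb EY\|+b\log(2n)\}$.

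**Proof of Lemma 1.** The first bound follows from (a), since $n\operatorname{tr}T^4\le(\sqrt n\|T\|)^2\|T\|_F^2$.

For the second, we first show that a fixed matrix $Q$ with at most $n$ orthonormal columns satisfies
$$\mathbb E\|Q^TZ\|\le C\sqrt n.\tag{S2}$$
By symmetrization, we may assume that the entries are symmetric. Write $Z=Z'+Z''$, where $Z'$ keeps the entries of absolute value at most $n^{1/4}$.

The entries of $Z''$ are centered, with variance at most $a=\kappa n^{-1/2}$. The columns $Y_j$ of $Q^TZ''$ therefore satisfy $\mathbb E(Y_j^TY_l)^2\le a^2n$ for $j\ne l$, and $\mathbb E\|Y_j\|^4\le a^2n^2+2a^2n+\kappa n$. Thus
$$\mathbb E\|Q^TZ''\|^4\le\sum_{j,l}\mathbb E(Y_j^TY_l)^2\le Cn^2.$$

Let $\omega_i^T$ be the rows of $Q$. By symmetry and Jensen's inequality, $\mathbb E\|Q^TZ'\|\le C\,\mathbb E\|Y\|$, where $Y=\sum_{i,j}g_{ij}z'_{ij}\omega_ie_j^T$ with independent standard normal $g_{ij}$. Apply (b) given $Z'$. We have $v\le n^{1/4}$, and $\sigma^2$ is the larger of the norms of
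$$\sum_{i,j}(z'_{ij})^2\omega_i\omega_i^T\qquad\text{and}\qquad\sum_{i,j}(z'_{ij})^2\|\omega_i\|^2e_je_j^T.$$
Both sums have mean at most $nI$ and summands of norm at most $\sqrt n$. So (c) gives $\mathbb E\sigma^2\le Cn$, and (S2) follows.

The diagonal part of $Z^TTZ-(\operatorname{tr}T)I$ has expected Frobenius norm at most $(n\kappa)^{1/2}\|T\|_F$. The off-diagonal part is the average of $4\Pi Z^TTZ(I-\Pi)$ over all $2^n$ coordinate projectors $\Pi$. For each $\Pi$, condition on $Z(I-\Pi)$ and apply (S2), with $Q$ a basis of the range of $TZ(I-\Pi)$. The expected norm is at most $C\sqrt n\,\mathbb E\|TZ\|$. ∎

**Proof of Lemma 2.** By deleting rows, assume that there are $n'=\lceil(1+\epsilon)n\rceil$ of them. By Lemma 1, $\|Z\|\le a\sqrt{n'}$ outside an event of probability $C/a$. We fix a large $a$ and use this bound to pass from nets to all unit vectors.

For a fixed unit vector $x$, the Paley–Zygmund inequality for each row and a binomial tail bound give $\Pr(\|Zx\|\le c\sqrt{n'})\le e^{-cn'}$. Put $b=c/(8a)$. Call $x$ *spread* if its coordinates of absolute value at most $n^{-1/4}$ have Euclidean norm at least $b$.

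A vector that is not spread is within $b$ of a vector with at most $\sqrt n$ nonzero coordinates. These vectors therefore have a $4b$-net of $e^{o(n)}$ unit vectors. A union bound gives $\|Zx\|\ge c\sqrt{n'}/2$ for all of them.

For spread $x$ and a row $z^T$ of $Z$, apply the Berry–Esseen theorem to the small coordinates, conditionally on the others. It gives $\Pr(|z^Tx|\le t)\le C(t+n^{-1/4})/b$ for all $t>0$. For fixed $t$ and large $n$, it follows that $\mathbb E\exp\{-(z^Tx)^2/t^2\}\le Ct/b$. Markov's inequality then gives
$$\Pr(\|Zx\|\le t\sqrt{n'})\le(Ct/b)^{n'}.$$
The spread vectors have a $t/(2a)$-net of at most $(5a/t)^n$ spread vectors. Since $n'\ge(1+\epsilon)n$, the union bound tends to zero for small $t$. Hence $\|Zx\|\ge t\sqrt{n'}/2$ for all spread $x$. ∎

**Proof of Lemma 3.** Put $H=K^TK$, and let $l_1\ge\dots\ge l_p$ be the diagonal entries of $L$. For $1\le r\le p$, let $Z_{[r]}$ be $Z_2$ with all rows after the $r$th set to zero. Define
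$$\beta_r=\sum_{i>r}l_i,\qquad\tau_r^2=\sum_i\min(l_i,l_r)^2\ge rl_r^2,\qquad D_r=N-\beta_rI-K^TZ_{[r]}.$$
Put $\Upsilon_p=Z_2$. If $r<p$ and $H$ is invertible, put
$$\Upsilon_r=Z_{[r]}+KH^{-1}D_r.$$
Then $K^T\Upsilon_r=N-\beta_rI$. The matrix $D_r$ is the centered weighted Gram matrix of the last $p-r$ rows. For $r\ge n$, Lemma 1 gives
$$\mathbb E\|Z_{[r]}\|\le C\sqrt r,\qquad\mathbb E\|D_r\|\le C\sqrt n\,\tau_r.\tag{S3}$$
Also $H\succeq\bar H:=Z_2^T\operatorname{diag}\{\min(l_i,l_r)^2\}Z_2$, and Lemma 1 gives
$$\mathbb E\|\tau_r^{-2}\bar H-I\|\le C\sqrt n\,l_r/\tau_r\le C(n/r)^{1/2}.\tag{S4}$$

Fix a large integer $a$. If $p\le an$, then $\mathbb E\|\Upsilon_p\|\le C\sqrt{an}$. Otherwise take $r=an$. By (S4), $H\succeq\tau_r^2I/2$ outside an event of probability $Ca^{-1/2}$. Off that event, $\|\Upsilon_r\|\le\|Z_{[r]}\|+\sqrt2\|D_r\|/\tau_r$, and the right side has mean at most $C\sqrt{an}$. Since $a$ is arbitrary, the pair $(\beta_r,\Upsilon_r)$ with the smallest $\|\Upsilon_r\|$ satisfies (6). ∎

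We record one more consequence. If $n\to\infty$ and $r=\lceil(1+\epsilon)n\rceil<p$, then
$$\|H^{-1}\|=O_p(\tau_r^{-2}),\qquad\|\Upsilon_r\|=O_p(\sqrt n).\tag{S5}$$
Indeed, along a subsequence, $\sqrt n\,l_r/\tau_r$ either tends to zero or stays away from zero. In the first case use (S4). In the second, use $H\succeq l_r^2Z_{[r]}^TZ_{[r]}$ and Lemma 2. The bound on $\Upsilon_r$ then follows from (S3).

### S2 Proofs of Theorem 1 and Corollary 1

**Preliminaries.** By (C3), $\|A\|/n$ and $n\|A^{-1}\|$ are $O_p(1)$. The ratio $\mu_k/\lambda_k$ lies between the extreme eigenvalues of $A$, so $\mu_k$ has exact order $n\lambda_k$. Put $J=\Lambda_1^{1/2}RM^{-1/2}$. Then
$$V=Z_1^TJ,\qquad JJ^T=A^{-1},\qquad J^Tz_*=M^{-1/2}R^TW_*.$$
For an $n\times n$ matrix $B$, write $B^\circ=B-n^{-1}(\operatorname{tr}B)I$. If $B$ is a function of $Z_2$, then (S1) applied to $Z_1B^\circ Z_1^T$ gives
$$V^TBV=n^{-1}(\operatorname{tr}B)I+O_p(\|B\|_F/n).\tag{S6}$$

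Put $D=N-t_1I$ and $\hat\mu_k=\ell_k-t_1$. The pairs $(\hat\mu_k,\hat v_k)$ are the eigenpairs of $VMV^T+D$. Direct calculation gives $\mathbb ED^2\preceq Cnt_2I$ and $\mathbb EK^TK=t_2I$. Since $V$ is independent of $Z_2$,
$$\|D\|_F=O_p(n\sqrt{t_2}),\qquad\|DV\|=O_p(\sqrt{nt_2}),\qquad\|KV\|=O_p(\sqrt{t_2}).\tag{S7}$$
Note that $\sqrt{nt_2}=n\lambda_k\delta_k$.

**Proof of Theorem 1(i).**

*Step 1: gaps between the $\mu_k$.* We claim that
$$\mu_k/(\mu_k-\mu_{k+1})=O_p(\sqrt n)\qquad(k<m).\tag{S8}$$
The $\mu_l$ are the roots of $\det(A-\mu\Lambda_1^{-1})$.

Suppose that $n\to\infty$. Then $\Xi_n=n^{-1/2}(A-nI)$ converges in law to a symmetric Gaussian matrix $\Xi$. Its entries above the diagonal are independent standard normal variables, independent of the diagonal. In particular, $\mu_l/(n\lambda_l)=1+O_p(n^{-1/2})$. Pass to a subsequence along which $\sqrt n\log(\lambda_l/\lambda_k)\to c_l\in[-\infty,\infty]$ for all $l\le m$. If $c_{k+1}=-\infty$, the claim follows.

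Otherwise substitute $\mu=n\lambda_k(1+x/\sqrt n)$. Then $\mu_k$ and $\mu_{k+1}$ correspond to two tight roots of
$$\det\big[\Xi_n+\operatorname{diag}_l\{\sqrt n(1-\lambda_k/\lambda_l)-x\lambda_k/\lambda_l\}\big].$$
Let $\mathcal I=\{l:|c_l|<\infty\}$, and divide each row $l\notin\mathcal I$ by $\sqrt n(1-\lambda_k/\lambda_l)$. The polynomial then converges in law to $\det\{\Xi_{\mathcal I\mathcal I}+\operatorname{diag}(c_l)_{l\in\mathcal I}-xI\}$. Given the diagonal of $\Xi$, the discriminant of this limit is a nonzero polynomial in the other entries, as a tridiagonal choice shows. So the limiting roots are almost surely simple, and Hurwitz's theorem gives (S8). A similar argument appears in Dinh, Le and Ho (2026).

For fixed $n$, pass to a subsequence with $\lambda_l/\lambda_k\to c_l\in[0,\infty]$. If $c_{k+1}=0$, then $\mu_{k+1}/\mu_k\to0$. Otherwise put $\mu=\lambda_kx$, and divide each row with $c_l=0$ by $-x\lambda_k/\lambda_l$. Away from $x=0$, the determinant converges to that of $A-x\operatorname{diag}(1/c_l)$ restricted to $\{l:c_l>0\}$. Its discriminant is a polynomial in $Z_1$, and it is nonzero for a suitable diagonal $A$. A nonzero polynomial in independent variables without atoms is almost surely nonzero. The two roots in question stay away from zero and infinity, so (S8) follows as before.

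*Step 2: separation from the noise.* We show that, for some constant $\theta<1$,
$$\|D\|\le\theta\hat\mu_m,\qquad\mu_k/2\le\hat\mu_k\le2\mu_k\quad(k\le m).\tag{S9}$$
For fixed $n$, this follows from Weyl's inequality, since $\|D\|=o_p(\mu_m)$ by (S7).

For $n\to\infty$, let $r$ be the number of noise variances exceeding $\delta_m^{1/2}\lambda_m$. Then $r\le n\delta_m$. By Lemma 1, the other noise variances contribute $o_p(n\lambda_m)$ to $D$ in norm. Lemma 1 applied to the transpose of the first $r$ rows gives $\|Z_{[r]}\|^2\le n+o_p(n)$. Hence
$$-o_p(n\lambda_m)I\preceq D\preceq\{n\lambda_{m+1}+o_p(n\lambda_m)\}I.$$
Now (S9) follows from (C2), Weyl's inequality and $\mu_m/(n\lambda_m)\to1$.

*Step 3: reduction to $m$ dimensions.* Write $V^T(\hat\mu_kI-D)^{-1}V=sI+\Gamma$, where
$$s=n^{-1}\operatorname{tr}(\hat\mu_kI-D)^{-1},\qquad\Gamma=\sum_{r\ge1}\hat\mu_k^{-r-1}V^T(D^r)^\circ V.$$
By (S9), $\|\Gamma\|\le\hat\mu_k^{-2}\|A^{-1}\|\,\|D\|_F\,\chi$, with
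$$\chi=\sum_{r\ge1}\theta^{r-1}\frac{\|Z_1(D^r)^\circ Z_1^T\|}{\|D\|^{r-1}\|D\|_F}$$
and $\chi=0$ if $D=0$. The variable $\chi$ does not involve $\hat\mu_k$, and (S1) gives $\mathbb E(\chi\mid Z_2)\le C$. With (S7), we obtain
$$\mu_k\|\Gamma\|=O_p(\delta_k/\sqrt n),\qquad|\hat\mu_ks-1|\le\frac{\|D\|_F}{\sqrt n(1-\theta)\hat\mu_k}=O_p(\delta_k).\tag{S10}$$

The matrix $\begin{pmatrix}\hat\mu_kI-D&V\\V^T&M^{-1}\end{pmatrix}$ has positive definite diagonal blocks. Its two Schur complements,
$$\hat\mu_kI-D-VMV^T\qquad\text{and}\qquad M^{-1}-sI-\Gamma,$$
therefore have the same numbers of negative and of zero eigenvalues. The $k$th smallest eigenvalue of the first is zero, so the same holds for the second. Thus $|s-\mu_k^{-1}|\le\|\Gamma\|$, and
$$\hat\mu_k=\mu_k\{1+O_p(\delta_k)\},\qquad\ell_k=\rho_k^2\mu_k\{1+O_p(\delta_k)\}.\tag{S11}$$

Let $b=MV^T\hat v_k$, and choose the sign so that $b_k\ge0$. The eigenvector equation is $(\hat\mu_kI-D)\hat v_k=Vb$. It implies $M^{-1}b=(sI+\Gamma)b$, so
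$$|\mu_l^{-1}-\mu_k^{-1}|\,|b_l|\le2\|\Gamma\|\,\|b\|.$$
By (S8) and (S10), $b_l=O_p(\delta_k)\|b\|$ for $l\ne k$. Also
$$\hat\mu_k\hat v_k=Vb+(\hat\mu_kI-D)^{-1}DVb,$$
and the last term has norm $O_p(\delta_k)\|b\|$ by (S7). Taking norms gives $\|b\|=\mu_k\{1+O_p(\delta_k)\}$. Therefore
$$\|b/\mu_k-e_k\|=O_p(\delta_k),\qquad\|\hat v_k-v_k\|=O_p(\delta_k).\tag{S12}$$
This holds for every unit eigenvector belonging to $\hat\mu_k$, so that eigenvalue is simple.

*Step 4: the scores.* The $k$th row of $R^TW$ is $\mu_k^{1/2}v_k^T$. Hence (S11) and (S12) give (1) in root mean square. The coordinates of the error vector are exchangeable. Each therefore carries an expected share of at most $1/n$ of its squared norm, which gives (1) for each $j$.

For the new observation,
$$\ell_k^{1/2}\hat w_{k*}=\hat v_k^TX^TX_*=b^TJ^Tz_*+(K\hat v_k)^Ty.$$
Since $\sqrt n\lambda_{m+1}\delta_k\le\sqrt{t_2}$, Lemma 1 and (S7) give
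$$\|K\hat v_k\|\le\|KV\|+\|K\|\,O_p(\delta_k)=O_p(\sqrt{t_2}).$$
By (S12),
$$\sqrt n\,\mu_k^{-1}\ell_k^{1/2}\hat w_{k*}=\sqrt n\,(J^Tz_*)_k+O_p(\delta_k),\tag{S13}$$
where the error is measured in $L^2$ conditionally on $X$. Together with (S11), this proves (2). ∎

**Proof of Theorem 1(ii).** Put $f=(I-VV^T)Dv_k$. For every scalar $a$, the eigenvector equation gives
$$f=(I-VV^T)(D-\hat\mu_kI)(v_k-a\hat v_k).$$
Since $|\hat\mu_k|\le\mu_k+\|D\|$, minimizing over $a$ yields
$$\sin\vartheta_k\ge\|f\|/(\mu_k+2\|D\|).\tag{S14}$$

Condition on $Z_1$. Write $f=f_1+f_2$, where $f_1$ comes from the diagonal of $D$ and $f_2$ from the rest. The off-diagonal part of $D$, applied to $v_k$, has covariance $t_2\{I+v_kv_k^T-2\operatorname{diag}_j(v_{kj}^2)\}$. Hence
$$\mathbb E\|f_2\|^2\ge(n-m-2)t_2\ge cnt_2.$$
Each coordinate of $f_2$ is a multilinear form of degree two in independent variables. Decoupling as in Lemma 1, and using $\mathbb E(x^Tz)^4\le C\|x\|^4$ twice, bounds its $L^4$ norm by $C$ times its $L^2$ norm. The inequalities of Minkowski and Hölder now give $\mathbb E\|f_2\|\ge c\sqrt{nt_2}$.

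Resample each entry of $Z_2$ independently with probability $1/2$, and call the resulting vector $f'$. Then $\mathbb E(f'\mid Z_2)=f_1/2+f_2/4$, so $f_2=2f-4\mathbb E(f'\mid Z_2)$. Thus $\mathbb E\|f\|\ge\mathbb E\|f_2\|/6$. As $\mathbb E\|f\|^2\le Cnt_2$, the Paley–Zygmund inequality gives $\|f\|\ge c\sqrt{nt_2}$ with probability at least $c$.

Finally, Lemma 1 gives the unconditional bound $\mathbb E(\mu_k+2\|D\|)\le Cn\lambda_k(1+\delta_k)$. Markov's inequality and (S14) complete the proof. ∎

**Proof of Corollary 1.** The Hoffman–Wielandt inequality gives $\sum_{l>m}\hat\mu_l^2\le\|D\|_F^2$. Hence
$$|\tilde t-t_1|\le\|D\|_F/\sqrt{n-m}=O_p(\mu_k\delta_k).$$
The claims follow from (S11), (1) and (2). ∎

### S3 Proof of Theorem 2

Let $\hat V=[\hat v_1,\dots,\hat v_m]$, so that $\|\hat V-V\|=O_p(\delta_m)$ by (S12). Let $P$ and $\hat P$ be the orthogonal projectors of $\mathbb R^p$ onto $\{Kx:x\perp V\}$ and $\{Kx:x\perp\hat V\}$. For every pair with $K^T\Upsilon=N-\beta I$,
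$$PZ_2V=P\Upsilon V,\qquad\hat PZ_2\hat V=\hat P\Upsilon\hat V.\tag{S15}$$
Indeed, for $x\perp V$ we have $(Kx)^T\Upsilon V=x^TNV=(Kx)^TZ_2V$, and likewise for $\hat V$.

*Step 1: an exact identity.* If $x\perp\hat V$, then $x^TX^TX\hat V=0$, that is,
$$x^TZ_1^T\Lambda_1(Z_1\hat V)=-(Kx)^TZ_2\hat V.$$
The matrix $Z_1\hat V=J^{-T}V^T\hat V$ is invertible. Since $X^TX_*=Z_1^T\Lambda_1z_*+K^Ty$, we get
$$x^TX^TX_*=(Kx)^T(y-\Theta z_*),\qquad\Theta=\hat PZ_2\hat V(V^T\hat V)^{-1}J^T.\tag{S16}$$
Taking $x=\hat v_k$ gives (3), because $K\hat v_k=\ell_k^{1/2}L^{1/2}U_2^T\hat u_k$.

By (S16), given $X$, the discarded prediction scores span the same space of random variables as the coordinates of $\hat Py-\Theta z_*$. Since $\hat P\Theta=\Theta$,
$$\mathcal C=\Theta^T(\hat P+\Theta\Theta^T)^+\Theta=I-(I+\Theta^T\Theta)^{-1},\tag{S17}$$
where $+$ denotes the Moore–Penrose inverse.

*Step 2: replacing $\hat V$ by $V$.* Take $(\beta,\Upsilon)$ from Lemma 3. For $x\perp V$ and $k\le m$, the eigenvector equation gives
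$$(\ell_k-\beta)x^T\hat v_k=x^T(N-\beta I)\hat v_k=(Kx)^T\Upsilon\hat v_k.$$
As $\ell_k-\beta\ge\hat\mu_m$, it follows that $\|\hat V^Tx\|\le\|\Upsilon\|\,\|Kx\|/\hat\mu_m$.

The map $x\mapsto x'=x-V(\hat V^TV)^{-1}\hat V^Tx$ is a bijection from $V^\perp$ to $\hat V^\perp$. By (6) and (S7), uniformly in $x\perp V$,
$$\|Kx'-Kx\|\le\|KV\|\,\|(\hat V^TV)^{-1}\|\,\frac{\|\Upsilon\|}{\hat\mu_m}\,\|Kx\|=O_p(\delta_m)\|Kx\|.$$
Thus every unit vector in the range of either projector is within $O_p(\delta_m)$ of the range of the other. So $\|\hat P-P\|=O_p(\delta_m)$. Now (S15), (6) and $\|J\|=O_p(n^{-1/2})$ give $\|\Theta\|=O_p(1)$ and $\Theta=PZ_2VJ^T+O_p(\delta_m)$. Therefore
$$\Theta^T\Theta=JFJ^T+O_p(\delta_m),\qquad F=V^TZ_2^TPZ_2V.\tag{S18}$$

*Step 3: parts (i), (iii) and (iv).* By (3), the covariance in (4) has norm at most $\lambda_{m+1}(1+\|\Theta\|^2)$. For $k>m$, Weyl's inequality gives $|\ell_k-t_1|\le\|D\|$, and Lemma 1 applies. This proves (i).

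Let $Z_2$ be normal. Given $Z_1$, the matrix $Z_2V$ is standard normal and independent of $Z_2(I-VV^T)$, hence of $P$. The rank of $P$ is almost surely $q-m$. So $F$ is $\mathrm{Wishart}_m(q-m,I)$ and independent of $Z_1$. Write $J=A^{-1/2}O$ with $O$ orthogonal, and put $B=OFO^T$. Then (S17) and (S18) give (iii).

By (S13), the spans of $\widehat W_{1*}$ and $z_*$ in conditional $L^2$ are at distance $O_p(\delta_m)$. In the training sample, the canonical correlations are at most $\|(I-\hat V\hat V^T)V\|=O_p(\delta_m)$. This proves (iv).

It remains to prove (ii). Let $n\to\infty$, fix a unit vector $a\in\mathbb R^m$, and put $v=Va$. We show that
$$a^TFa=\|PZ_2v\|^2=q+o_p(n).\tag{S19}$$
By polarization, this gives $F=qI+o_p(n)$. Since $nJJ^T\to I$, we then have $\Theta^T\Theta=(q/n)I+o_p(1)$, and (S17) gives (5). The difficulty in (S19) is that $P$ and $Z_2v$ are dependent for non-normal noise.

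*Step 4: the upper bound in (S19).* Let $(\beta,\Upsilon)$ be any function of $Z_2$ satisfying (6). By (S15) and (S6),
$$a^TFa\le\|\Upsilon v\|^2=n^{-1}\|\Upsilon\|_F^2+O_p(\sqrt n).$$
Fix $\epsilon>0$ and put $r=\lceil(1+\epsilon)n\rceil$. It suffices to find such a pair with
$$\|\Upsilon\|_F^2\le n(q+\epsilon n)+o_p(n^2).$$
After passing to a subsequence, one of three cases holds.

**Case 1:** $p\le r$. Take $\beta=0$ and $\Upsilon=Z_2$. Then $\|\Upsilon\|_F^2=np+o_p(n^2)$, and $p\le q+\epsilon n+1$.

In the other two cases $p>r$, so $q=n$ and (S5) applies.

**Case 2:** $nl_{\lfloor sn\rfloor}^2/\tau_r^2\to\infty$ for every $s\in(0,1)$. Apply Lemma 2 to the transpose of the first $\lfloor sn\rfloor$ rows of $Z_2$. It shows that the $\lfloor sn\rfloor$ smallest eigenvalues of $H^{-1}$ are uniformly $o_p(\tau_r^{-2})$. The others are bounded by (S5). Letting $s\uparrow1$ gives $\operatorname{tr}H^{-1}=o_p(n/\tau_r^2)$. By (S3),
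$$\|KH^{-1}D_r\|_F^2\le(\operatorname{tr}H^{-1})\|D_r\|^2=o_p(n^2).$$
Hence $\|\Upsilon_r\|_F^2=nr+o_p(n^2)$, as required.

**Case 3:** $nl_{k_0}^2=O(\tau_r^2)$ with $k_0=\lfloor sn\rfloor$, for some $s\in(0,1)$. Let $\zeta_j$ be the $j$th column of $Z_2$. Let $Q$ project onto the orthogonal complement of the range of $K$, and let $Q_j$ do the same with column $j$ removed. Then $Q_j$ is independent of $\zeta_j$.

We first bound $\|Q_jL\|_F$. Remove column $j$ of $Z_2$, and split the rows after the $k_0$th into blocks $Z'$ and $Z''$. Split $L$ correspondingly into $L'$ and $L''$. Then $\|L''\|_F^2\le rl_{k_0}^2+\tau_r^2=O(\tau_r^2)$. By Lemma 2, $Z'$ has a right inverse $Z'^+$ of norm $O_p(n^{-1/2})$. Multiplying $Q_j\binom{L'Z'}{L''Z''}=0$ on the right by $Z'^+$ gives $Q_j\binom{L'}{0}=-Q_j\binom{0}{L''Z''Z'^+}$. Consequently
$$\|QL\|_F^2\le\|Q_jL\|_F^2\le\|L''Z''\|_F^2\|Z'^+\|^2+\|L''\|_F^2=O_p(\tau_r^2).\tag{S20}$$

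Now take
$$\beta=\operatorname{tr}(QL),\qquad\Upsilon=KH^{-1}(N-\beta I)=(I-Q)\Upsilon_r-(\beta-\beta_r)KH^{-1}.$$
Since $Q$ has rank $p-n$, we have $\beta\ge\sum_{i>n}l_i\ge\beta_r$. Also
$$\beta-\beta_r\le\sum_{i\le r}l_iQ_{ii}\le\sqrt r\,\|QL\|_F.$$
So (S5) and (S20) show that this pair satisfies (6).

Put $\pi_j=\|Q_jL\zeta_j\|$ and $\omega_j=Q_jL\zeta_j/\pi_j$. Then
$$Q_j=Q+\omega_j\omega_j^T,\qquad KH^{-1}e_j=\omega_j/\pi_j,\qquad\pi_j^{-2}\le\|H^{-1}\|.$$
The $j$th column of $\Upsilon$ is therefore the orthogonal sum
$$\Upsilon e_j=(I-Q_j)\zeta_j+\frac{\zeta_j^TQ_jL\zeta_j-\beta}{\pi_j}\,\omega_j.$$
By (S1), the first term has squared norm $n+O_p(\sqrt n)$. By (S1) and (S20), $\zeta_j^TQ_jL\zeta_j=\operatorname{tr}(Q_jL)+O_p(\tau_r)$. Moreover,
$$0\le\operatorname{tr}(Q_jL)-\beta=\omega_j^TQ_jL\omega_j=O_p(\tau_r).$$
By (S5), the second term has norm $O_p(1)$. Thus $\|\Upsilon e_j\|^2/n\to1$ in probability. These $n$ variables are exchangeable, and all are at most $\|\Upsilon\|^2/n=O_p(1)$. Their average therefore also tends to one, so $\|\Upsilon\|_F^2=n^2+o_p(n^2)$.

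*Step 5: the lower bound in (S19).* Fix $\epsilon\in(0,1)$, and now put $k_0=\lfloor q-\epsilon n\rfloor$. We may assume that $k_0\ge\epsilon n$, since otherwise $a^TFa\ge0\ge q-2\epsilon n-1$. By Lemma 2, the first $k_0$ rows of $Z_2$ are linearly independent. So the $k_0$th largest eigenvalue $\gamma$ of $H$ is positive. With $(\beta,\Upsilon)$ from Lemma 3, define
$$\Omega=(H+\epsilon\gamma I)^{-1},\qquad\Phi=n^{-1/2}\Omega^{1/2}(N-\beta I),\qquad\Psi=(\epsilon\gamma\Omega)^{1/2}.$$
These are functions of $Z_2$. Since $\|\Omega^{1/2}K^T\|\le1$, (6) gives $\|\Phi\|=O_p(1)$. Also $\|\Psi\|\le1$. At least $\epsilon n$ eigenvalues of $H$ are at most $\gamma$, so $\|\Psi\|_F^2\ge\epsilon^2n/2$.

The variational formula for a projection gives
$$\begin{aligned}a^TFa&=\sup_{x\perp V}\{2x^T(N-\beta I)v-x^THx\}\\&\ge\sup_{x\perp V}\{2x^T(N-\beta I)v-x^T\Omega^{-1}x\}=n\min_{c\in\mathbb R^m}\|\Phi v-\Psi Vc\|^2.\end{aligned}$$
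Apply (S6) to $\Phi^T\Phi$, $\Psi\Phi$ and $\Psi^2$. Since $n^{-1}\|\Psi\|_F^2$ is bounded below, the last expression equals
$$\min_{b\in\mathbb R}\|\Phi-b\Psi\|_F^2+o_p(n)=n^{-1}\min_{\beta'\in\mathbb R}\sum_j\|\Omega^{1/2}(N-\beta'I)e_j\|^2+o_p(n).$$

The $j$th summand is $\sup_x\{2x^T(N-\beta'I)e_j-x^T\Omega^{-1}x\}$. Restricting to $x_j=0$ removes $\beta'$. If $K_j$ is $K$ without column $j$, the summand is therefore at least
$$\zeta_j^TK_j(K_j^TK_j+\epsilon\gamma I)^{-1}K_j^T\zeta_j\ge(1+\epsilon)^{-1}\|P_j\zeta_j\|^2.$$
Here $P_j$ projects onto the leading $k_0-1$ left singular vectors of $K_j$. Their squared singular values are at least $\gamma$, by interlacing.

The projector $P_j$ is independent of $\zeta_j$, so (S1) gives $\mathbb E\big|\|P_j\zeta_j\|^2-(k_0-1)\big|\le C\sqrt n$. Hence
$$a^TFa\ge\frac{q-\epsilon n}{1+\epsilon}-o_p(n).$$
Letting $\epsilon\downarrow0$ in Steps 4 and 5 proves (S19). ∎

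### S4 Proof of Theorem 3

We first show that
$$t_2^{-1/2}(D,K^Ty)\Rightarrow(G,\xi).\tag{S21}$$
For $i>m$, put $c_i=\lambda_i/\sqrt{t_2}$. Then $\sum c_i^2=1$ and $\sum c_i^3\to0$. Any linear functional of the left side of (S21) has the form $\sum_i(\alpha_i+\eta_i)$, where
$$\alpha_i=c_i\sum_{j\le n}s_j(z_{ij}^2-1),\qquad\eta_i=c_i\sum_{j<l\le n+1}s_{jl}z_{ij}z_{il},$$
and the index $n+1$ stands for $*$. The sum of the $\alpha_i$ converges by hypothesis. The sum of the $\eta_i$ is asymptotically normal with variance $\sum s_{jl}^2$, by Lyapunov's theorem.

To see that the limits are independent, write $e^{\mathrm i\eta_i}=1+\mathrm i\eta_i+\varrho_i$, with $|\varrho_i|\le\eta_i^2/2$. By the Cauchy–Schwarz inequality, the covariance of $e^{\mathrm i\alpha_i}$ and $\varrho_i$ is $O(c_i^3)$. Each expectation $\mathbb E(e^{\mathrm i\alpha_i}z_{ij}z_{il})$ factorizes, and two of its factors are $O(c_i)$. So $\mathbb E(e^{\mathrm i\alpha_i}\eta_i)=O(c_i^3)$ as well. The joint characteristic function thus differs from the product of the two marginal ones by $O(\sum c_i^3)$. This proves (S21). Any fixed number of rows contributes $o_p(1)$, so the convergence is joint with any fixed finite set of the $z_{ij}$, and $(G,\xi)$ is independent of them.

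The compression of $G$ to $\ker Z_1$ almost surely has simple eigenvalues. Indeed, given the diagonal of $G$, its discriminant is a rational function of $Z_1$ and the off-diagonal entries. This function is nonzero when $Z_1=[I_m,0]$ and $G$ is tridiagonal with nonzero entries next to the diagonal. Its arguments are independent and have no atoms.

For $k>m$, we have $|\hat\mu_k|\le\|D\|=O_p(\sqrt{t_2})$, and $V^T\hat v_k=o_p(1)$ by (S12). Also
$$(I-VV^T)(D-\hat\mu_kI)\hat v_k=0,\qquad VV^T=Z_1^TA^{-1}Z_1.$$
Hence every subsequential limit of $(t_2^{-1/2}\hat\mu_k,\hat v_k)_{k>m}$, taken jointly with (S21), is an ordered orthonormal eigensystem of the compression. With the random signs, it follows that $\hat v_k\Rightarrow h_k$ jointly.

Since $\sqrt{t_2}/t_1\le\lambda_{m+1}/\sqrt{t_2}\to0$, we have $\ell_k/t_1\to1$ in probability. This gives the limit of the sample scores. Finally, (S16) and $\hat v_k^T\hat V=0$ give
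$$\ell_k^{1/2}\hat w_{k*}=\hat v_k^T\{K^Ty-D\hat V(V^T\hat V)^{-1}J^Tz_*\}.$$
Here $\hat V(V^T\hat V)^{-1}J^T=Z_1^TA^{-1}+o_p(1)$, and the limit of the prediction scores follows from (S21). ∎

## References

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234, 419–487.

Bernstein, A., Goldberg, L. R., Gunther, N., Kercheval, A. N., Lan, T., Lin, Y. and Yao, D. (2026). Principal component error in high-dimensional factor models. arXiv:2609.20550.

Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields* 164, 459–552.

Dey, R. and Lee, S. (2019). Asymptotic properties of principal component analysis and shrinkage-bias adjustment under the generalized spiked population model. *J. Multivariate Anal.* 173, 145–164.

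Dinh, T. H., Le, C. T. and Ho, M. T. (2026). Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Hellton, K. H. and Thoresen, M. (2017). When and why are principal component scores a good tool for visualizing high-dimensional data? *Scand. J. Stat.* 44, 581–597.

Jiang, P., Uematsu, Y. and Yamagata, T. (2023). Revisiting asymptotic theory for principal component estimators of approximate factor models. arXiv:2311.00625.

Jung, S. (2022). Adjusting systematic bias in high dimensional principal component scores. *Statist. Sinica* 32, 939–959. arXiv:1708.05026.

Jung, S., Lee, M. H. and Ahn, J. (2018). On the number of principal components in high dimensions. *Biometrika* 105, 389–402.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 1273–1282.

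Lee, S., Zou, F. and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* 38, 3605–3629.

Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195, 491–523.

Monasson, R. and Villamaina, D. (2015). Estimating the principal components of correlation matrices from all their empirical eigenvectors. arXiv:1503.00287.

Nakayama, Y. (2026). Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction. arXiv:2611.29058.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

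Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. *Probab. Theory Related Fields* 150, 471–509.

Yata, K. and Aoshima, M. (2013). PCA consistency for the power spiked model in high-dimensional settings. *J. Multivariate Anal.* 122, 334–354.
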